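# Sharp Bounds on the Attitude Tracking Error from the Linear Tube Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Tubes for trajectory tracking on Lie groups propagate the linear part of the error dynamics and add an enclosure of the nonlinear terms in every step. We determine how much must be added in the worst case for the attitude kinematics on $SO(3)$. Let $r$ be the radius of the reachable set of the linear part. Without feedback, the attitude error angle is at most

$$\Theta(r)=\sqrt{(2\pi+r)^2+(\pi r/2)^2}-2\pi .$$

A constant disturbance on a uniformly spinning reference attains this bound whenever $\Theta(r)\le\pi$. The proof uses an isoperimetric inequality for ordered products of rotations, which we derive from the hairy ball theorem and a spectral gap estimate. Under dynamic inversion with a gain whose symmetric part is negative definite, we bound the distance between the true and the linear reachable set under an explicit smallness condition. The constant of this bound is optimal at every error angle up to $\pi$. Neither bound needs an a priori enclosure of the time steps. On $SE(2)$, we find the optimal factor for the position error without feedback, and we show that the bound with feedback has no analogue.

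## 1 Introduction

A vehicle that follows a reference under bounded disturbances can be certified with a tube that contains all of its tracking errors. Any excess width of the tube excludes safe trajectories. It is therefore useful to know which part of the width is caused by the method and which part by the dynamics.

In Lie algebra coordinates and under dynamic inversion, the error dynamics are linear except for the inverse right Jacobian that multiplies the disturbance [2, 3]. Replacing this matrix by the identity gives a linear system, whose reachable sets we call the linear tube. Zonotopes approximate the linear tube to any accuracy [5]. The zonotope method of Huang et al. [1] adds a box for the nonlinear terms in every step, and the box grows with the current set. Their bound on the remainder is attained at a single instant. This leaves open how much the nonlinear terms can accumulate along a trajectory.

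We answer this question for the attitude error. Our upper bounds turn the linear tube into a certificate by a closed formula. Our examples show that no sound method can guarantee less in terms of the same data.

### 1.1 Related Work

The ellipsoid method [3] and the interval method [4] bound errors on Lie groups by an invariant ellipsoid and by boxes. The zonotope method [1] is tighter in the comparisons reported there and is the closest earlier work. It measures tightness against simulated trajectories. We prove matching upper and lower bounds over all references.

The product of two rotations with rotation vectors $a$ and $b$ has an angle of at most $\|a+b\|$ [6, 7]. For more factors this fails because of coning, which is classical in inertial navigation [8, 9]. The same effect is the geometric part of the quasienergy of a driven two-level system [10]. The general bound of Burgarth et al. [11, Lemma 1] on ordered products gives $r+r^2+O(r^3)$ in our setting. We obtain the optimal coefficient $\pi/16$ and the exact function. Our extremal motion is the classical coning motion, or Rabi solution, and our contribution is its optimality.

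Our proofs adapt several known ideas. The use of topology to enforce an orthogonality condition in an eigenvalue estimate goes back to Hersch [12]. The splitting of a Dirac operator into a positive and a negative subspace underlies minimax principles in spectral gaps [13]. The upper bound with feedback is a contraction estimate [14], and the matching example uses Tikhonov's theorem [15].

### 1.2 Contributions

- The exact worst-case attitude error for a given radius of the linear tube, on $SO(3)$ without feedback (Theorems 1 and 2).
- An enclosure with an optimal constant for dynamic inversion on $SO(3)$, for gains with negative definite symmetric part and under a smallness condition (Theorems 3 and 4).
- On $SE(2)$, the optimal position bound without feedback and a counterexample with feedback (Proposition 1).
- Lower bounds on the output of the zonotope method that hold for every step size (Proposition 2). In particular, it can fail on closed loops that we certify with an arbitrarily small error.

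## 2 Preliminaries and Problem Formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the unit vectors. Absolute values and inequalities of vectors are elementwise. The rotation angle of $Q\in SO(3)$ is $\angle Q\in[0,\pi]$. As in [1], $\xi^\wedge$ is the Lie algebra element with coordinates $\xi$, $\xi^\curlywedge$ is its adjoint matrix, and $J_r$ is the right Jacobian. We use the functions

$$F(a,b)=\sqrt{(2\pi+b)^2+a^2}-2\pi,\qquad \Theta(r)=F(\pi r/2,\,r).$$

### 2.2 Preliminaries

On $SO(3)$, we have $\xi^\curlywedge y=\xi^\wedge y=\xi\times y$. With $\theta=\|\xi\|$ and $\kappa(\theta)=1-\frac\theta2\cot\frac\theta2$, the inverse right Jacobian is [9]

$$J_r^{-1}(\xi)w=w+\tfrac12\,\xi\times w+\frac{\kappa(\theta)}{\theta^2}\,\xi\times(\xi\times w).\tag{1}$$

We set

$$\lambda(\theta)=\kappa(\theta)/\theta,\qquad c(\theta)=\sqrt{\tfrac14+\lambda(\theta)^2}.$$

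The function $\kappa$ is a power series in $\theta^2$ with positive coefficients and first term $\theta^2/12$. On $[0,\pi]$, this gives

$$\theta^2/12\le\kappa(\theta)\le1,\qquad 0\le\lambda'(\theta)\le\lambda'(\pi)=\tfrac14-\pi^{-2}<0.15.\tag{2}$$

The function $c$ increases from $c(0)=1/2$ to $c(\pi)<0.593$.

**Definition 1 (Ordered product).** For a bounded measurable $v$ on $[t_0,t_1]$, let $\dot Q=Qv^\wedge$ and $Q(t_0)=I$. The ordered product of $v$ is $Q[v]=Q(t_1)$.

On $SO(3)$, the path $Q^{-1}$ lifts to the path in $SU(2)$ given by

$$\dot U=\tfrac i2H(v)U,\qquad U(t_0)=I,\qquad H(v)=\begin{bmatrix}v_3&v_1-iv_2\\ v_1+iv_2&-v_3\end{bmatrix}.\tag{3}$$

Define $\vartheta[v]\in[0,2\pi]$ by $\operatorname{tr}U(t_1)=2\cos(\vartheta[v]/2)$. Then $\angle Q[v]=\min\{\vartheta[v],2\pi-\vartheta[v]\}$. Moreover, $\vartheta[v]\le\int\|v\|$, because $\vartheta[v]/2$ is the distance from $I$ to $U(t_1)$ on the unit sphere $SU(2)$.

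### 2.3 Problem Formulation

We consider the tracking problem of [1] on $SO(3)$ or $SE(2)$ with an input on every component,

$$\dot{\bar X}=\bar X\bar\eta^\wedge,\qquad \dot X=X(\bar\eta+u+w)^\wedge,\qquad t\in[0,T].$$

The reference input $\bar\eta$ is continuous, and the disturbance is measurable with $|w|\le\sigma$. The tracking error $\xi=\mathrm{Log}(\bar X^{-1}X)^\vee$ starts in a compact set $\mathcal X_0$. Let $\theta$ be the rotation angle of $\bar X^{-1}X$. While $\theta<\pi$, the dynamic inversion controller $u=J_r(\xi)K\xi$ gives [1, 3]

$$\dot\xi=(K-\bar\eta^\curlywedge)\xi+J_r^{-1}(\xi)w.\tag{4}$$

The case without feedback is $K=0$ and $u=0$. The linear part of (4) is

$$\dot x=(K-\bar\eta^\curlywedge)x+w,\qquad x(0)=\xi(0).\tag{5}$$

Let $\Phi$ be its transition matrix and $\mathcal Z(t)$ its reachable set. We write

$$r(t)=\max_{x\in\mathcal Z(t)}\|x\|,\qquad \bar r=\max_{t\le T}r(t),$$

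and $\theta^*(t)$ for the supremum of $\theta(t)$ over all initial errors and disturbances.

**Problem 1.** Find the smallest bound on $\theta^*$ that holds for all references, in terms of the radius of the linear tube and, with feedback, the ratio of the disturbance to the gain.

## 3 Method

Without feedback, the true error is the ordered product of a signal whose integral is the linear error. We first bound the angle of any ordered product and then apply this bound to the tracking error. With feedback, we use a cancellation in (1) that lets us evaluate the nonlinear terms on the linear tube. Finally, we turn to $SE(2)$.

### 3.1 An Isoperimetric Inequality for Ordered Products

We begin with signals that have a constant component along an axis and a transverse component of mean zero.

**Lemma 1 (Balanced axis).** *Let $n\in\mathbb R^3$ be a unit vector and $b\in\mathbb R$. Let $y:[0,1]\to n^\perp$ be measurable with $\|y\|\le a$ and $\int_0^1y=0$. Then $\angle Q[bn+y]\le F(a,|b|)$.*

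*Proof.* We show that a larger angle would give a nonzero element in the kernel of an injective operator. After changing the signs of both $b$ and $n$ if necessary and conjugating, we may assume $b\ge0$ and $n=e_3$.

Suppose that the angle exceeds $F=F(a,b)$, so that $b\le F<\pi$. The function $\mu\mapsto\vartheta[bn+\mu y]$ is continuous. It equals $b$ at $\mu=0$ and exceeds $F$ at $\mu=1$. For some $\mu\in[0,1]$, it therefore takes a value $\vartheta\in(F,\pi)$. Put $q=\mu(y_1+iy_2)$, so that $|q|\le a$ and $\int q=0$. Since $\vartheta>F$,

$$D:=(\vartheta-b)(4\pi+\vartheta+b)=(2\pi+\vartheta)^2-(2\pi+b)^2>a^2.\tag{6}$$

The matrix $U(1)$ in (3) has the eigenvalue $e^{i\vartheta/2}$. Its eigenvector gives a solution $e^{i\vartheta s/2}\psi(s)$, where $\psi\ne0$ is Lipschitz and 1-periodic and satisfies

$$L\psi=0,\qquad L=-2i\frac d{ds}+\begin{bmatrix}\vartheta-b&-\bar q\\-q&\vartheta+b\end{bmatrix}.$$

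The operator $L$ is symmetric on periodic $H^1$ functions. In the rest of the proof, inner products and norms of functions are those of $L^2(0,1)$. Let $\alpha_m=4\pi m+\vartheta-b$ and $\beta_m=4\pi m+\vartheta+b$. In Fourier coefficients, the quadratic form of $L$ at a pair $(f,g)$ is

$$E(f,g)=\sum_{m\in\mathbb Z}\bigl(\alpha_m|\hat f_m|^2+\beta_m|\hat g_m|^2\bigr)-2\operatorname{Re}\langle g,qf\rangle .$$

*Negative modes.* If $f$ and $g$ contain only modes $m\le-1$, then

$$E\le-(4\pi-\vartheta+b)\|f\|^2-(4\pi-\vartheta-b)\|g\|^2+2a\|f\|\|g\|.$$

Since $b<\vartheta<\pi$, both brackets are positive, and their product is $(4\pi-\vartheta)^2-b^2\ge D>a^2$. Hence $E$ is negative definite on this subspace.

*Nonnegative modes.* Let $f=f_0+f_1$ and $g=g_0+g_1$, where $f_0,g_0$ are constant and $f_1,g_1$ contain only modes $m\ge1$. Choose orthonormal pairs $\varphi_0,\varphi_1$ and $\chi_0,\chi_1$ with $\varphi_0,\chi_0$ constant, $f_l\in\mathbb C\varphi_l$ and $g_j\in\mathbb C\chi_j$.

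The $2\times2$ matrix $S_{jl}=\langle\chi_j,q\varphi_l\rangle$ has operator norm at most $a$, and $S_{00}=0$ because $\int q=0$. Changing the phases of $\chi_1$, $\varphi_0$ and $\chi_0$, in this order, makes $S_{11}$, $S_{10}$ and $S_{01}$ nonnegative.

Define $\tilde f,\tilde g\in\mathbb R^2$ by $\tilde f_l=\sqrt{\alpha_l}\|f_l\|$ and $\tilde g_j=\sqrt{\beta_j}\|g_j\|$. Since $b\ge0$, we have $\alpha_l\beta_j\ge\alpha_0\beta_1=D$ for $(j,l)\ne(0,0)$. Therefore

$$|\langle g,qf\rangle|\le\sum_{j,l}S_{jl}\|g_j\|\|f_l\|\le\frac{\tilde g^\top S\tilde f}{\sqrt D}\le\frac a{\sqrt D}\|\tilde f\|\|\tilde g\|.$$

This gives $E\ge(1-a/\sqrt D)(\|\tilde f\|^2+\|\tilde g\|^2)$. By (6), $E$ is positive definite on this subspace.

*Conclusion.* Split $\psi=\psi_++\psi_-$ into its nonnegative and negative modes. The symmetry of $L$ gives

$$0=\operatorname{Re}\langle\psi_+-\psi_-,L\psi\rangle=E(\psi_+)-E(\psi_-)>0,$$

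which is a contradiction. ∎

A rotating frame and a change of time bring every signal into this form, provided that the axis is chosen correctly.

**Theorem 1 (Angle of an ordered product).** *For every bounded measurable $v:[t_0,t_1]\to\mathbb R^3$,*

$$\angle Q[v]\le\max_{\|n\|=1}F\Bigl(\int\|n\times v\|\,dt,\ \Bigl|\int n^\top v\,dt\Bigr|\Bigr).$$

*Proof.* We obtain the axis as a zero of a vector field on the sphere. Rescale time to $[0,1]$ and fix $\varepsilon>0$. For a unit vector $n$, let $v_\perp=v-(n^\top v)n$ and

$$a=\varepsilon+\int_0^1\|v_\perp\|,\qquad b=\int_0^1n^\top v,$$

$$s(t)=\frac1a\int_0^t(\varepsilon+\|v_\perp\|),\qquad\gamma(t)=\int_0^tn^\top v-b\,s(t).$$

The map $s$ is a bi-Lipschitz bijection of $[0,1]$, and $\gamma(0)=\gamma(1)=0$. The vector

$$V(n)=\int_0^1\mathrm{Exp}(\gamma(t)n)\,v_\perp(t)\,dt$$

is orthogonal to $n$ and depends continuously on $n$. By the hairy ball theorem, $V(n)=0$ for some $n$.

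For this $n$, the path $P=Q\,\mathrm{Exp}(-\gamma n)$ has the same endpoints as $Q$ and satisfies

$$\dot P=P\bigl(\dot s\,bn+\mathrm{Exp}(\gamma n)v_\perp\bigr)^\wedge .$$

In the time $s$, its signal is $bn+y$ with $y=\mathrm{Exp}(\gamma n)v_\perp/\dot s$. Here $y\perp n$, $\|y\|\le a$ and $\int y\,ds=V(n)=0$. Lemma 1 gives $\angle Q[v]\le F(a,|b|)$. Since $F$ is 1-Lipschitz in $a$, the claim follows as $\varepsilon\to0$. ∎

### 3.2 Attitude Error without Feedback

The following lemma holds on both groups. It relates the ordered product to the support function of the linear tube.

**Lemma 2 (Product form).** *Let $K=0$. Put $v(t)=\Phi(T,0)\xi(0)$ on $[-1,0)$ and $v(t)=\Phi(T,t)w(t)$ on $[0,T]$. Then $\bar X(T)^{-1}X(T)=Q[v]$ and $x(T)=\int v$. For every vector $\ell$,*

$$\int_{-1}^T|\ell^\top v|\,dt\le\max_{x\in\mathcal Z(T)}|\ell^\top x|.\tag{7}$$

*Proof.* We express the error in the final frame of the reference. With $Y(t)=\bar X(T)^{-1}\bar X(t)$, we have $\Phi(T,t)=\mathrm{Ad}_{Y(t)}$. The path $Q=Y\bar X^{-1}XY^{-1}$ satisfies $\dot Q=Qv^\wedge$ on $[0,T]$ and $Q(0)=\mathrm{Exp}(\Phi(T,0)\xi(0))$. This proves the first identity. The second is the variation of constants formula.

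For (7), replace $w(t)$ by $\pm w(t)$ so that $\ell^\top v$ does not change sign on $[-1,T]$. The new disturbance is admissible, and its solution of (5) satisfies $|\ell^\top x(T)|=\int|\ell^\top v|$. ∎

Let $r^*\approx2.373$ be the positive solution of $\Theta(r^*)=\pi$.

**Theorem 2 (Exact bound without feedback).** *Let the group be $SO(3)$, let $K=0$, and let $r=r(T)$.*

1. *For every reference, every $\sigma$ and every $\mathcal X_0$, we have $\theta^*(T)\le\Theta(r)$.*
2. *For every value $r\in(0,r^*]$, equality holds for some constant $\bar\eta$, some $\sigma$ with one nonzero entry, and $\mathcal X_0=\{0\}$.*
3. *If $\mathcal X_0=-\mathcal X_0$ and $r\le3/2$, then $\theta^*(T)\ge r\sqrt{1-r^2/3}$.*

*Proof.* We average (7) over directions. It gives $\int|\ell^\top v|\le r$ for every unit vector $\ell$. The mean of $|\ell^\top v|$ over the unit circle in $n^\perp$ is $\frac2\pi\|n\times v\|$, and its mean over the unit sphere is $\frac12\|v\|$. Hence

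$$\Bigl|\int n^\top v\Bigr|\le r,\qquad\int\|n\times v\|\le\frac\pi2r,\qquad\int\|v\|\le2r.\tag{8}$$

*Item 1.* Insert the first two bounds into Theorem 1.

*Item 2.* Let $T=1$ and $\sigma=r\sqrt{1+\pi^2/4}\,e_1$. Choose a unit vector $n$ with $n^\top\sigma=r$, so that $\|n\times\sigma\|=\pi r/2$. Let $\bar\eta=2\pi n$. The constant disturbance $w=\sigma$ gives $\bar X(1)^{-1}X(1)=\mathrm{Exp}(2\pi n+\sigma)$. Since $\|2\pi n+\sigma\|=2\pi+\Theta(r)$, the angle is $\Theta(r)$.

It remains to show that $\mathcal Z(1)$ has radius $r$. The vector $\Phi(1,t)\sigma$ turns once around $n$. For a unit vector $\ell$, put $\ell_\parallel=|\ell^\top n|$ and $\ell_\perp=\|\ell\times n\|$. The support function of $\mathcal Z(1)$ at $\ell$ is

$$r\int_0^1\bigl|\ell_\parallel+\tfrac\pi2\ell_\perp\cos2\pi t\bigr|\,dt .$$

If $\ell_\parallel\ge\frac\pi2\ell_\perp$, the integral is $\ell_\parallel\le1$, with equality at $\ell=n$. Otherwise, write $\ell_\parallel=\frac\pi2\ell_\perp\sin\alpha$ with $\alpha\in[0,\pi/2)$. The integral is then

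$$\ell_\perp(\cos\alpha+\alpha\sin\alpha)\le\ell_\perp\sqrt{1+\alpha^2}\le\ell_\perp\sqrt{1+\tfrac{\pi^2}4\sin^2\alpha}=1,$$

by the Cauchy–Schwarz inequality and $\alpha\le\frac\pi2\sin\alpha$.

*Item 3.* Choose an initial error and a disturbance with $\|\int v\|=r$. By symmetry, $-v$ is also admissible. Let $f(\mu)$ be half the trace of the final value of (3) for the signal $\mu v$. The Dyson series gives $f(0)=1$ and $f''(0)=-\frac14\|\int v\|^2=-r^2/4$.

The fourth derivative of the final value with respect to $\mu$ is $4!$ times an integral over four ordered times. Its integrand is a product of unitary matrices and four factors $\frac i2H(v)$. Hence $|f^{(4)}|\le(\frac12\int\|v\|)^4\le r^4$.

By (8), $\vartheta[\pm v]\le3<\pi$, so $\vartheta[\pm v]=\angle Q[\pm v]\le\theta^*(T)$. Taylor's theorem now gives

$$1-\frac{\theta^*(T)^2}8\le\frac{f(1)+f(-1)}2\le1-\frac{r^2}8+\frac{r^4}{24},$$

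which is the claim. ∎

Theorem 2 applies at every time of the horizon and solves Problem 1 without feedback. For small errors, $\Theta(r)\le r+\frac\pi{16}r^2$, with equality up to $O(r^3)$. Since $\Theta$ is convex and $\Theta(0)=0$, the largest possible ratio of the true worst-case error to the linear one is exactly $\pi/r^*\approx1.324$.

### 3.3 Attitude Error with Feedback

The nonlinear terms in (1) are orthogonal to $\xi$. Their effect on the distance between $\xi$ and $x$ is therefore proportional to $\|x\|$.

**Theorem 3 (Enclosure with feedback).** *Let the group be $SO(3)$ and let $K+K^\top\preceq-2kI$ with $k>0$. Suppose that $\bar\theta\in(0,\pi]$ satisfies*

$$\bar r\,\bigl(1+c(\bar\theta)\|\sigma\|/k\bigr)<\bar\theta.\tag{9}$$

*Then $\theta$ is at most the left side of (9) on $[0,T]$. The solutions of (4) and (5) with the same initial error and disturbance satisfy*

$$\|\xi(t)-x(t)\|\le c(\bar\theta)\,\|\sigma\|\int_0^te^{-k(t-s)}r(s)\,ds.\tag{10}$$

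*In particular, (10) bounds the Hausdorff distance between the true reachable set and $\mathcal Z(t)$.*

*Proof.* We estimate $\delta=\xi-x$ as long as $\theta<\bar\theta$. By (1),

$$(J_r^{-1}(\xi)-I)^\top\delta=-\tfrac12\,\xi\times\delta+\frac{\kappa(\theta)}{\theta^2}\,\xi\times(\xi\times\delta).$$

The two terms are orthogonal, so this vector has norm $c(\theta)\|\xi\times\delta\|$. Moreover, $\xi\times\delta=x\times\delta$. Since $\bar\eta^\curlywedge$ is skew-symmetric,

$$\tfrac12\tfrac d{dt}\|\delta\|^2\le-k\|\delta\|^2+c(\bar\theta)\,r(t)\,\|\sigma\|\,\|\delta\|.$$

The comparison lemma and $\delta(0)=0$ give (10). Hence $\theta\le\|x\|+\|\delta\|$ is at most the left side of (9), and $\theta$ never reaches $\bar\theta$. ∎

The next theorem shows that this estimate is asymptotically attained.

**Theorem 4 (Optimality with feedback).** *Let $\bar\theta\in(0,\pi]$ and $\varepsilon>0$. On $SO(3)$ with $\mathcal X_0=\{0\}$, there are a constant $\bar\eta$, a symmetric gain $K\preceq-I$, a bound $\sigma$ and a horizon $T$ such that*

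$$\bar r\le\varepsilon,\qquad c(\bar\theta)\,\bar r\,\|\sigma\|\le\bar\theta+\varepsilon,$$

*and the constant disturbance $w=\sigma$ gives $\theta(T)\ge\bar\theta-\varepsilon$.*

*Proof.* We let two strongly damped axes drive a third axis that the linear part never excites. Let $\kappa_*,\lambda_*,c_*$ be the values of $\kappa,\lambda,c$ at $\bar\theta$, and let $m=c_*^2\lambda_*/\bar\theta$. Fix $d\ge\max\{1,1/\varepsilon\}$. For large $N$, put

$$\sigma=N\begin{bmatrix}\lambda_*\\ 1/2\\0\end{bmatrix},\qquad M=-I-\begin{bmatrix}N^2m&0&-2Nc_*^2\\0&N^2d&0\\0&0&c_*^4/m\end{bmatrix}.$$

Let $K$ and $-\bar\eta^\wedge$ be the symmetric and the skew-symmetric part of $M$. Then $K\preceq-I$, because

$$x^\top(M+I)x=-\bigl(N\sqrt m\,x_1-c_*^2x_3/\sqrt m\bigr)^2-N^2d\,x_2^2 .$$

*Linear tube.* Every solution of (5) has $x_3=0$, $|x_1|\le\lambda_*/(Nm)$ and $|x_2|\le1/(2Nd)$ at all times. Hence $\bar r=O(1/N)$. Since $\|\sigma\|=Nc_*$, we also have $c_*\bar r\|\sigma\|\le\bar\theta+c_*^2/(2d)\le\bar\theta+\varepsilon$.

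*True error.* Let $w=\sigma$, $\xi=(y_1/N,\,y_2/N,\,z)$ and $\Delta=\lambda_*-\lambda(z)$. Substitution in (1) and (4) gives

$$\begin{aligned}
N^{-2}\dot y_1&=-my_1+\lambda_*+(c_*^2+\lambda_*\Delta)z+O(N^{-2}),\\
N^{-2}\dot y_2&=-d\,y_2+\tfrac12(1+z\Delta)+O(N^{-2}),\\
\dot z&=-(1+c_*^4/m)z+(c_*^2-\lambda_*\Delta)y_1-\tfrac12y_2\Delta+O(N^{-2}).
\end{aligned}$$

The right sides are smooth in $(y,z,N^{-2})$, because $\kappa(\theta)/\theta^2$ is analytic in $\theta^2=z^2+N^{-2}\|y\|^2$. At $N^{-2}=0$ and for frozen $z$, the fast system is affine with the constant Hurwitz matrix $-\mathrm{diag}(m,d)$.

Under these conditions, Tikhonov's theorem [15, Theorem 11.1] states that, as $N\to\infty$, $y$ stays bounded and $z$ converges uniformly on compact time intervals to the solution of the reduced equation. This equation results from inserting the equilibrium of the fast system:

$$\dot z=\bar\theta-z-\Bigl(\frac{\kappa_*}{c_*^2}+\frac1{4d}\Bigr)(1+z\Delta)\,\Delta,\qquad z(0)=0 .$$

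For $z\in[0,\bar\theta]$, the bounds (2) give

$$0\le\Delta\le0.15(\bar\theta-z),\qquad z\Delta\le\kappa_*\le1,\qquad\frac{c_*^2}{\kappa_*}=\frac1{4\kappa_*}+\frac{\kappa_*}{\bar\theta^2}\ge\frac13 .$$

Thus $(\bar\theta-z)/40\le\dot z\le\bar\theta-z$. The reduced solution stays below $\bar\theta$ and converges to it. Choose $T$ so that it exceeds $\bar\theta-\varepsilon$ at $T$, and then choose $N$ large. ∎

If Theorem 3 held with some $c'<c(\bar\theta)$ in place of $c(\bar\theta)$, it would bound the error of this example by $\varepsilon+(\bar\theta+\varepsilon)c'/c(\bar\theta)$. For small $\varepsilon$, this is less than $\bar\theta-\varepsilon$. The constant is therefore optimal for every $\bar\theta$.

The case $\bar\theta=\pi$ gives a sharp threshold for $\bar r\|\sigma\|/k$ at

$$\frac{\pi}{c(\pi)}=\frac{2\pi^2}{\sqrt{\pi^2+4}}\approx5.30 .$$

For a fixed value below the threshold, every sufficiently thin linear tube keeps the true error bounded away from $\pi$. Above it, an arbitrarily thin linear tube is compatible with true errors arbitrarily close to $\pi$.

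### 3.4 Position Error on SE(2)

On $SE(2)$, write $\xi=(\rho_1,\rho_2,\phi)$ with the heading error $\phi$. Let $r_\rho$ and $r_\phi$ be the largest norms of the position part and the heading part on $\mathcal Z(T)$.

**Proposition 1 (Planar motion).**

1. *Let $K=0$ and $0<r_\phi\le\pi$. The distance between the positions of the vehicle and the reference at $T$ is at most $r_\rho\bigl(\cos(r_\phi/2)+r_\phi/2\bigr)$. The factor is optimal for every such $r_\phi$.*
2. *For every $\varepsilon\in(0,1)$, there is a closed loop with $\bar\eta=0$, a symmetric $K\preceq-I$, $\|\sigma\|=16$ and $\bar r<4\varepsilon$ in which the heading error reaches $\pi$.*

*Proof.* We identify the plane with $\mathbb C$, with the real inner product $\langle\cdot,\cdot\rangle$.

*Item 1, bound.* Write $v=(\nu,\omega)$ in Lemma 2, and let $\gamma(t)=\int_{-1}^t\omega$. The distance is $|\int e^{i\gamma}\nu\,dt|$, which equals $\int\langle e^{-i\gamma}\ell,\nu\rangle\,dt$ for some unit vector $\ell$. By (7), $e^{-i\gamma}\ell$ stays in an arc $\Gamma$ of length $r_\phi$ on the unit circle.

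The convex hull $C$ of $\Gamma\cup-\Gamma$ has perimeter $2r_\phi+4\cos(r_\phi/2)$. Let $\tau$ be the unit tangent of its boundary. A linear function runs along this boundary from its minimum to its maximum and back, and $C=-C$. Hence

$$\max_{y\in C}\langle y,\nu\rangle=\tfrac14\oint_{\partial C}|\langle\tau,\nu\rangle|\,ds .$$

Integrating over time and applying (7) for each $\tau$ bounds the distance by $r_\rho/4$ times the perimeter.

*Item 1, optimality.* Let $T=1$, $\mathcal X_0=\{0\}$ and $w=\sigma=(0,0,r_\phi)$. A reference with zero heading and position $\bar p(t)$ gives $\gamma=r_\phi t$ and $\nu=ir_\phi(\bar p(1)-\bar p(t))$. Every smooth $\nu$ with $\nu(1)=0$ arises in this way.

Take $\nu=\frac12\dot\alpha e^{-i\alpha}$, where $\alpha$ is smooth and nondecreasing from $-\pi/2$ to $\pi/2$ with $\dot\alpha(1)=0$. Then $\int|\langle\ell,\nu\rangle|=1$ for every unit vector $\ell$, so $r_\rho=1$. Let $\alpha(t)$ tend to $r_\phi(t-\frac12)$ for $0<t<1$. With $\alpha$ as the variable of integration, the distance tends to

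$$\frac{r_\phi}2+\int_0^{(\pi-r_\phi)/2}\cos s\,ds=\frac{r_\phi}2+\cos\frac{r_\phi}2 .$$

*Item 2.* Let $\sigma=(16,0,0)$, let $\mathcal X_0$ be the segment with endpoints $\pm\varepsilon(0,3,1)$, and let

$$K=-\begin{bmatrix}16/\varepsilon&0&0\\0&2&-1\\0&-1&2\end{bmatrix}.$$

Then $\bar r\le\sqrt{11}\,\varepsilon$ for every horizon. For $w=\sigma$, the formulas of [1, Section 3] give $J_r^{-1}(\xi)w=(16(1-\kappa(\theta)),\,8\phi,\,0)$. The last two rows of (4) are therefore $\dot\rho_2=-2\rho_2+9\phi$ and $\dot\phi=\rho_2-2\phi$. They have the solution $(\rho_2,\phi)=\varepsilon e^t(3,1)$. ∎

## 4 Comparison with the Zonotope Method

The comparison is analytical and concerns $SO(3)$. On each step that it accepts, Algorithm 1 of [1] computes an a priori enclosure with half-widths $R$ and $\|R\|<\pi$. We write $R(t)$ for the half-widths of the step that contains $t$. The algorithm bounds the nonlinear terms by $\bar\Lambda R$ plus a nonnegative remainder, where $\bar\Lambda=\frac12|\sigma^\wedge|$.

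The estimates in Lemmas 2 and 3 and Theorem 1 of [1] use the nonlinear terms only through this bound. They therefore apply to every solution of

$$\dot y=(K-\bar\eta^\wedge)y+\tilde w,\qquad y(0)\in\mathcal X_0,\qquad|\tilde w(t)|\le\sigma+\bar\Lambda R(t).\tag{11}$$

Every such solution lies in the tube of the algorithm and satisfies $|y(t)|\le R(t)$.

**Proposition 2 (Lower bounds for the algorithm).** *Let $\mathcal X_0=\{0\}$. The following statements hold for every step size.*

1. *Let $K=0$, $\sigma=(\sigma_0,\sigma_0,\sigma_0)$ with $\sigma_0>0$, and $r=r(T)$. For every reference on which the algorithm reaches $T$, its attitude bound at $T$ is at least $\sqrt3(e^{r/\sqrt3}-1)$, which exceeds $\Theta(r)$.*
2. *Let $0<\varepsilon\le0.1$, $\bar\eta=0$, $K=-\mathrm{diag}(1,1,4/\varepsilon)$ and $\sigma=(\varepsilon,\varepsilon,4)$. Theorem 3 certifies $\theta<6\varepsilon$ at all times, whereas the algorithm stops before the time $\ln(1+\pi/\varepsilon)$.*

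*Proof.* We bound the reachable set of (11) from below.

*Item 1.* Let $\varrho(t)$ be the smallest entry of $R(t)$. Every entry of $\sigma+\bar\Lambda R$ is at least $\sigma_0(1+\varrho)$. The support function of the reachable set at time $t$ in a unit direction $\ell$ is therefore at least

$$\int_0^t\sigma_0\bigl(1+\varrho(s)\bigr)\,\|\Phi(t,s)^\top\ell\|_1\,ds.\tag{12}$$

The 1-norm lies in $[1,\sqrt3]$, because $\Phi$ is orthogonal. The directions $\ell=e_j$ give $\varrho(t)\ge\int_0^t\sigma_0(1+\varrho)$, and hence $1+\varrho(t)\ge e^{\sigma_0t}$.

Now let $\ell$ be a direction in which $\mathcal Z(T)$ attains its radius, and put $g(t)=\int_0^t\sigma_0\|\Phi(T,s)^\top\ell\|_1ds$. Then $g(T)=r$ and $g(t)\le\sqrt3\sigma_0t$. At time $T$, (12) is at least

$$\int_0^Te^{g/\sqrt3}\,\dot g\,dt=\sqrt3\,(e^{r/\sqrt3}-1)\ge r+\frac{r^2}{2\sqrt3}>r+\frac\pi{16}r^2\ge\Theta(r).$$

*Item 2.* Here $\bar r\le\sqrt3\varepsilon$, $k=1$ and $\|\sigma\|<4.01$, so the left side of (9) is below $6\varepsilon$ for $\bar\theta=\pi$. In (11), take $\tilde w=\sigma+\bar\Lambda R$. The sum $S=y_1+y_2$ satisfies

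$$\dot S\ge-S+2\varepsilon+2(R_1+R_2)\ge S+2\varepsilon .$$

Hence $2\varepsilon(e^t-1)\le S\le R_1+R_2<2\pi$ on every accepted step. ∎

The attitude benchmark of [4] has no feedback and a symmetric initial box. Huang et al. certify 0.106 rad on it, so $r(T)\le0.106$ by (11). Items 1 and 3 of Theorem 2 then prove that $\Theta(r(T))$ is at most 1.023 times the true worst-case error. The ratio reported in [1] is 1.07. That figure includes discretization and refers to a simulated lower bound, whereas ours refers to the exact linear tube.

## 5 Conclusion

For the attitude kinematics without feedback, the worst-case error for a linear tube of radius $r$ is exactly $\Theta(r)$ until this value reaches $\pi$. For gains with negative definite symmetric part and under condition (9), the true reachable set lies within $c(\bar\theta)\,\bar r\,\|\sigma\|/k$ of the linear tube, and the constant is optimal. On $SE(2)$ with feedback, a thin linear tube and a bounded ratio $\|\sigma\|/k$ do not force a small error.

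The optimality statements are worst cases over references, disturbance boxes and gains, so a particular system can admit a smaller bound. We have not determined the exact function for three equal disturbance bounds, the optimal position factor on $SE_q(3)$, or bounds for the multirotor in hybrid coordinates.
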